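\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\one}{\mathbf{1}}

\title{Every Finite Metric Embeds Isometrically in a Tempered Hilbert Geometry of Polylogarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tempered Hilbert distance of a convex domain is the deformed logarithm $\log_t$ of a cross-ratio. It was proposed as a target for non-linear embeddings, and experiments suggested that temperatures $t\neq1$ can do better than the Hilbert distance $t=1$. In this work, we determine how much tempering gains when the domain is chosen together with the embedding. For every fixed $t<1$, every $n$-point metric space embeds isometrically, up to a scale factor, in the tempered Hilbert geometry of a polytope of dimension polylogarithmic in $n$. For $t\geq1$, dimension $\Omega(n)$ is necessary even if any distortion below $2$ is allowed. For $1/2<t<1$, we prove that the optimal dimension is
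\[
\Theta\!\left(\frac{(\log n)^{1/(1-t)}}{(\log\log n)^{t/(1-t)}}\right),
\]
and we obtain the optimal trade-off between dimension and distortion up to distortion $(\log n)^{\beta}$, for any $\beta<2t-1$. The upper bound places a sparse code on a system of partitions that is sparse across all scales at once. The lower bound holds for all convex domains and rests on a multi-level approximation of norms by few linear forms.
\end{abstract}

\section{Introduction}

Tempered Exponential Measures (TEMs) \citep{ANW23} generalize exponential families by means of the deformed logarithm $\log_t$ of \citet{Naudts02}. \citet{ANNW23} applied the same deformation to Hilbert geometry. They defined a tempered Hilbert distance on every bounded convex domain, specialized it to discrete TEMs, and used it to embed point clouds and graphs. This continued the work of \citet{NS23} on the Hilbert simplex, which is isometric to a polytopal normed space \citep{dlH93}. The experiments of \citet{ANNW23} show some gain in embedding loss at temperatures near $1$, but their paper does not bound the dimension or the distortion of an embedding. Since the tempered distance is an increasing function of the Hilbert distance, with the same balls and the same Voronoi diagrams, it is not obvious that it can represent data substantially better.

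In this paper, we show that the gain is exponential, and we compute it. The point of comparison is the theory of normed targets. Every $n$-point metric embeds isometrically in $\ell_\infty^n$, and with distortion $O(\log n)$ in Euclidean space \citep{Bourgain85}. \citet{Mat96} proved that distortion $D$ requires dimension $n^{\Omega(1/D)}$, even when the norm is tailored to the metric; see \citet{Naor18} for a survey and \citet{AT25} for the range of large distortion. Trees embed almost isometrically in the hyperbolic plane after rescaling \citep{Sarkar11}, but we shall see that Matou\v{s}ek's bound for general metrics persists in every Hilbert geometry. Giving up the triangle inequality in the target does not by itself help: pseudo-Euclidean spaces need polynomial dimension at every fixed relative error below one \citep{MBV26}. To our knowledge, no sublinear bound was known for exact tempered Hilbert embeddings at any temperature.

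We prove that the polynomial barrier disappears as soon as $t<1$. Polylogarithmic dimension then suffices with no distortion at all, and with no assumption on the ratio between the largest and smallest distances. For $1/2<t<1$ our upper and lower bounds agree up to a factor depending only on $t$ (Table~\ref{tab:main}). The result concerns dimension and not description length: the polytope depends on the metric and has $O(n^2)$ facets, and we show that nearly this many are needed.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}\toprule
\textbf{Temperature} & \textbf{Lower Bound} & \textbf{Upper Bound}\\\midrule
$t=1$ & $n$ & $n$\\
$1/2<t<1$ & $L^{p}/(\lg L)^{p-1}$ & $L^{p}/(\lg L)^{p-1}$\\
$t=1/2$ & $L^2/\lg L$ & $L^2(\lg L)^4$\\
$t<1/2$ & $L^{p}/(\lg L)^{p-1}$ & $L^2$\\\bottomrule
\end{tabular}
\caption{Dimension needed to embed all $n$-point metrics isometrically, up to factors depending on $t$. Here $L=\lg n$ and $p=1/(1-t)$. The linear lower bound also holds for $t>1$.}
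\label{tab:main}
\end{table}

\section{Tempered Hilbert Geometries}

\subsection{A Primer on Cross-ratios}

\paragraph{Definitions} We write $\lg$ for the binary logarithm and reserve subscripts for the tempered logarithm
\[
\log_t x=\frac{x^{1-t}-1}{1-t}\quad(t\neq1),\qquad \log_1x=\ln x .
\]
A \emph{domain} is a bounded open convex set $\Omega\subset\bbR^d$. We identify $x\in\Omega$ with $(x,1)\in\bbR^{d+1}$, so that affine functions become linear forms. For $x\in\Omega$, let $K_x$ be the compact set of linear forms that are nonnegative on $\Omega$ and equal to $1$ at $x$. Then
\[
\|z\|_x=\max_{\ell\in K_x}|\ell(z)|
\]
is a norm on $\bbR^{d+1}$. In Birkhoff's formulation \citep[see][]{LN14}, the cross-ratio of $x$, $y$ and the two endpoints of the chord through them is
\begin{equation}\label{eq:cr}
\CR(x,y)=\|y\|_x\,\|x\|_y .
\end{equation}
The Hilbert distance is $\ln\CR$, and the \emph{$t$-Hilbert distance} of \citet{ANNW23} is
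\[
\rho_t(x,y)=\log_t\CR(x,y).
\]
It is a metric for $t\geq1$. For $t<1$ it does not satisfy the triangle inequality.

\paragraph{Standard Facts} We have $\CR(x,z)\leq\CR(x,y)\,\CR(y,z)$, and the balls $\{y:\CR(x,y)\leq A\}$ are convex. If $\Omega$ is the polytope defined by $\ell_1>0,\dots,\ell_N>0$, then
\begin{equation}\label{eq:poly}
\CR(x,y)=\max_a\frac{\ell_a(y)}{\ell_a(x)}\cdot\max_a\frac{\ell_a(x)}{\ell_a(y)} .
\end{equation}

\subsection{The Embedding Dimension}

\begin{definition}
A map $\varphi$ from a metric space $(X,\delta)$ to a domain has \emph{distortion at most $D$} at temperature $t$ if, for some $\chi>0$,
\[
\delta(i,j)\leq\chi\,\rho_t(\varphi(i),\varphi(j))\leq D\,\delta(i,j)\qquad\text{for all }i,j\in X .
\]
It is \emph{isometric} if $D=1$. We denote by $d_t(n,D)$ the least $d$ such that every $n$-point metric space has such a map into some domain of dimension at most $d$, with $d_t(n,D)=\infty$ if there is no such $d$.
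\end{definition}

The factor $\chi$ is the usual scale parameter of a Hilbert distance. Throughout, $L=\lg n$, and for $t<1$ we put
\[
p=\frac1{1-t},\qquad q=\frac p2 .
\]
Thus $t>1/2$ means $q>1$. With $\lambda=1/(p\chi)$, distortion at most $D$ means
\begin{equation}\label{eq:lambda}
(1+\lambda\delta(i,j))^p\leq\CR(\varphi(i),\varphi(j))\leq(1+\lambda D\,\delta(i,j))^p .
\end{equation}
Implied constants may depend on $t$, and $n$ is assumed large in terms of $t$.

\section{The Dimension of Tempered Hilbert Embeddings}

\subsection{A Phase Transition at $t=1$}

Our first result concerns exact embeddings.

\begin{theorem}\label{thm:main}
The following bounds hold.
\begin{itemize}
\item[(i)] If $1/2<t<1$, then $d_t(n,1)=\Theta\big(L^{p}/(\lg L)^{p-1}\big)$.
\item[(ii)] If $t=1/2$, then $d_t(n,1)=O(L^2(\lg L)^4)$. If $t<1/2$, then $d_t(n,1)=O(L^2)$.
\item[(iii)] There is an absolute constant $c>0$ such that, for all $t\geq1$, we have $d_t(n,D)\geq cn$ when $D<2$, and $d_t(n,D)+1\geq c\,n^{1/(3D)}$ for every $D\geq1$. Moreover, $d_1(n,1)\leq n-1$.
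\end{itemize}
All the upper bounds are attained by polytopes with $O(n^2)$ facets.
\end{theorem}

Our second result allows distortion. It contains part (i) as the case $D=1$.

\begin{theorem}\label{thm:trade}
For every $t<1$ there is $c_t>0$ such that, for $1\leq D\leq c_tL/\lg L$,
\begin{equation}\label{eq:trade}
d_t(n,D)\geq c_t\Big(\frac{L}{D\lg L}\Big)^{p}\lg L .
\end{equation}
If $1/2<t<1$ and $0\leq\beta<2t-1$, then this bound is attained for all $1\leq D\leq L^\beta$, up to a factor depending only on $t$ and $\beta$, by polytopes with $O(n^2)$ facets.
\end{theorem}

Equation~\eqref{eq:lambda} explains the transition. The classical obstruction comes from pairs of disjoint convex balls, which hyperplanes must separate. When $t<1$ and $\lambda$ is large, all Hilbert distances between the images are close to $p\ln\lambda+p\ln\delta(i,j)$. Their ratios tend to one, so the relevant balls overlap. The metric is then carried by additive corrections, and facets can adjust these corrections one pair at a time. The rest of this section makes this precise. Proofs are in the appendix.

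\subsection{From Peak Functions to Polytopes}

Fix $t<1$ and an $n$-point metric space $(X,\delta)$.

\begin{definition}
A \emph{$b$-peak} for an ordered pair $(i,j)$ of distinct points is a function $h:X\to[0,\infty)$ with
\[
h(i)=0,\qquad h(j)=\delta(i,j)^q,\qquad h(k)<b\,\delta(i,k)^q\quad\text{for all }k\notin\{i,j\}.
\]
\end{definition}

\begin{lemma}[Realization]\label{lem:real}
Let $V$ be a linear space of functions on $X$ that contains the constants, and let $B\geq1$.
\begin{itemize}
\item[(a)] If $V$ contains a $B$-peak for every ordered pair, then $X$ embeds with distortion at most $2B^{1/q}$ in a polytope of dimension at most $\dim V-1$ with at most $2n^2$ facets.
\item[(b)] If, in addition, $V$ contains a $1/(3B^2)$-peak for at least one ordering of every pair, then there is an isometric embedding in such a polytope.
\end{itemize}
\end{lemma}

Part (b) uses the factorization~\eqref{eq:cr} of the cross-ratio into two oriented Funk ratios. One factor needs only the right order of magnitude, and the other corrects it exactly. We are free to choose which factor does the correcting, and the construction below depends on this freedom.

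\subsection{Peaks from Sparse Codes on Partitions}

\paragraph{Partitions} Put $H=\lceil3L\rceil$. For $i\neq j$, let $R(i,j)$ be the power of two with
\[
16R(i,j)\leq\delta(i,j)<32R(i,j),
\]
and call these numbers the \emph{scales}. For every scale $R$ we choose a partition of $X$ into sets of diameter less than $4R$, called \emph{clusters}. A cluster $C$ carries its scale $R_C$; equal sets at different scales count as different clusters. There are at most $n^3\leq2^H$ clusters, and none equals $X$.

We say that $C$ \emph{separates} $i$ and $k$ if it contains exactly one of them. The \emph{depth} of $C$ seen from $i$ is the positive integer
\[
u_i(C)=\Big\lceil\frac{2H}{R_C}\,\min\{\delta(i,k): C\text{ separates }i\text{ and }k\}\Big\rceil .
\]

\begin{lemma}[Sparsity across all scales]\label{lem:part}
The partitions can be chosen so that, for every $i\in X$ and every integer $u\geq1$, at most $160\cdot2^uH$ clusters have $u_i(C)\leq u$.
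\end{lemma}

At a single scale, this is a sparse partition in the sense of \citet{JLNRS05}. \citet{Filtser20} obtained such partitions from the random shifts of \citet{MPX13}. We need the count to hold for all scales together. For this we use the same shifts at every scale and count records, as in the least-element lists of \citet{Cohen97}. From now on the partitions are those of Lemma~\ref{lem:part}.

Write $B(k,r)$ for a closed ball of $X$. Call a cluster $C$ \emph{light} if $|B(k,64R_C)|\geq2|B(k,R_C)|$ for every $k\in C$. The next lemma is a telescoping argument on volumes of the kind used by \citet{FRT04}.

\begin{lemma}\label{lem:light}
Every point lies in at most $2H$ light clusters. For every pair $i\neq j$, at least one of the two clusters of scale $R(i,j)$ containing $i$ and $j$ is light.
\end{lemma}

\paragraph{Codes} We next give each cluster a sparse binary codeword, in the spirit of the superimposed codes of \citet{KS64}. Below, $\bbE_S$ denotes the average over $c\in S$.

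\begin{lemma}\label{lem:code}
Let $0<\eta<1$, let $u_0\geq1$ and $w\geq1000\,u_02^{u_0}H/\eta$ be integers, and put $m=\lceil2w^2/(\eta u_0)\rceil$. There are bits $\xi_{c,C}$ and $\zeta_{c,k}$, indexed by rows $c\in[m]$, clusters $C$ and points $k$, with the following property. For every ordered pair $(i,j)$, with $C_0$ the cluster of $j$ at scale $R(i,j)$, there is a nonempty set $S\subseteq[m]$ such that:
\begin{itemize}
\item[(i)] $\xi_{c,C_0}=\zeta_{c,j}=1$ for all $c\in S$;
\item[(ii)] $\bbE_S\,\xi_{c,C}=0$ if $C\neq C_0$ and $u_i(C)\leq u_0$, and also if $C$ is light and contains $i$;
\item[(iii)] $\bbE_S\,\xi_{c,C}\leq14\,u_i(C)/w$ for all $C\neq C_0$;
\item[(iv)] $\bbE_S\,\zeta_{c,k}\leq4\eta$ for all $k\neq j$.
\end{itemize}
\end{lemma}

A plain union bound would put a term of order $H$ in the numerator of (iii). We avoid it by discarding some rows for each pair, as in the deletion method \citep{JR04}.

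\paragraph{Coordinates} We sum over the scales as in \citet{Assouad83}:
\[
F_c(k)=\sum_{C\ni k}R_C^{q/2}\,\xi_{c,C},\qquad
G_c(k)=\zeta_{c,k}\sum_{C\ni k,\ C\text{ light}}R_C^{q}\,\xi_{c,C}.
\]
Let $V$ be the span of $1$ and of $F_c$, $F_c^2$, $G_c$ for $c\in[m]$, so that $\dim V\leq3m+1$. The peaks will be averages of $(F_c-F_c(i))^2$ and of $G_c$ over the rows in $S$. The first kind imitates the tangent hyperplanes of a paraboloid, which is how snowflaked metrics appear at the boundary of hyperbolic space \citep{BS00}.

\begin{proposition}\label{prop:peaks}
There is $K\geq1000$, depending only on $q$, with the following property. Suppose in Lemma~\ref{lem:code} that $w\geq Ku_02^{u_0}H/\eta$, and define $\kappa>0$ by
\[
\kappa^2=K\cdot\begin{cases}
H^q/(w\,u_0^{q-1})&\text{if }q>1,\\
H(\lg w)^2/w&\text{if }q=1,\\
(H/w)^q&\text{if }q<1.
\end{cases}
\]
Then $V$ contains a $32^{q+1}\max(1,\kappa^2)$-peak for every ordered pair, and a $32^q(4\eta+\kappa^2)$-peak for at least one ordering of every pair.
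\end{proposition}

The upper bounds follow from Proposition~\ref{prop:peaks} and Lemma~\ref{lem:real} by a choice of $u_0$ and $w$.

\subsection{Lower Bounds for All Convex Domains}

We start by transferring the argument of \citet{Mat96} from normed spaces to Hilbert geometries. It uses only the convexity of balls.

\begin{lemma}\label{lem:girth}
There is an absolute constant $c>0$ such that, for all integers $n\geq8$ and $g\geq3$, some metric space with at most $n$ points has the following property. Suppose it is mapped into a $d$-dimensional domain so that, for some $A\geq1$, pairs at distance $1$ have $\CR\leq A$ and pairs at distance $g$ have $\CR>A^2$. Then $d+1\geq c\,n^{1/g}$. For $g=4$, the space can be chosen so that $d+1\geq cn$.
\end{lemma}

This settles $t\geq1$. For $t<1$, it forces $\lambda D>1$ in any low-dimensional embedding. To treat large $\lambda$, we certify that a cross-ratio is large by using few linear forms from each of the norms $\|\cdot\|_x$.

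\begin{lemma}[Multi-level approximation]\label{lem:norm}
Let $\|z\|=\max_{\ell\in\mathcal K}|\ell(z)|$ be a norm on $\bbR^{d+1}$, with $\mathcal K$ compact, and let $Z$ be a set of at most $n$ nonzero vectors. For an integer $k\geq1$, put $\tau=\binom{d+k}{k}^{-1/(2k)}$. There are sets $\Phi_1\subseteq\Phi_2\subseteq\dots\subseteq\mathcal K$ with $|\Phi_r|\leq\lceil L\rceil\,8^{kr}$ such that every $z\in Z$ satisfies
\[
\max_{\ell\in\Phi_r}|\ell(z)|\geq2^{r-2}\,\tau\,\|z\|\qquad\text{for some }r\geq1 .
\]
\end{lemma}

The proof starts from John's theorem in a tensor power, following \citet{Barvinok14}. His approximation has a single level, with about $\binom{d+k}{k}$ forms. Using several levels, with a larger gain at the more expensive ones, lets us take $k\approx\lg L$ while keeping $|\Phi_r|\leq L^{5r}$. This is the source of the last factor $\lg L$ in~\eqref{eq:trade}. The hard metric has matching levels: it is generated by independent random graphs, the $r$-th of which has edges of length $r$ and degree $L^{\Theta(r)}$.

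\subsection{The Role of the Domain}

Tempering alone is not enough. The domain must depend on the data, and it must have many facets.

\begin{proposition}\label{prop:count}
Let $t$ be arbitrary. If one $d$-dimensional domain admits isometric embeddings of all $n$-point metrics, then $nd+1\geq\binom n2$. If every $n$-point metric embeds isometrically in some polytope of dimension at most $d$ with at most $N$ facets, then $(n+N)(d+1)+1\geq\binom n2$.
\end{proposition}

\begin{remark}[Low-rank TEMs]
\citet{ANNW23} represent a discrete TEM by a vector $\tilde p$ with $\sum_a\tilde p_a^{\,2-t}=1$. For positive vectors, their co-simplex distance is $\log_t\big(\max_a(\tilde p_a/\tilde p'_a)\max_a(\tilde p'_a/\tilde p_a)\big)$. By Proposition~\ref{prop:count}, exact embeddings need $\Omega(n)$ outcomes at every temperature. What tempering reduces is the \emph{rank}. By~\eqref{eq:poly}, evaluating the facets and rescaling turns points of a $d$-dimensional polytope into TEMs that span at most $d+1$ dimensions and have the same distances. Conversely, such TEMs give points of a polytope of dimension at most $d$. Hence, for $1/2<t<1$, the least rank of a family of $n$ TEMs realizing a given metric up to scale is $\Theta(L^p/(\lg L)^{p-1})$ in the worst case. At $t=1$ it is $\Theta(n)$.
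\end{remark}

\section{Conclusion}

Replacing the logarithm of the cross-ratio by $\log_t$ with $t<1$ lowers the dimension needed for exact embeddings of $n$-point metrics from linear to polylogarithmic (Theorem~\ref{thm:main}). For $1/2<t<1$ we found this dimension up to a constant factor, together with its dependence on the distortion (Theorem~\ref{thm:trade}). The gain requires a domain adapted to the data (Proposition~\ref{prop:count}). Our constants are large and the embedded points lie very close to the boundary, so we make no claim about the numerical behavior of the construction.

We have not determined the order of $d_t(n,1)$ for $t\leq1/2$. At $t=1/2$ the gap is a power of $\lg L$, but for $t<1/2$ our exponents $1/(1-t)$ and $2$ differ. The construction must switch off about $\log n$ nearby clusters for each pair, and below $t=1/2$ this becomes its dominant cost. It is an open problem whether the true exponent changes its form at this temperature.

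\appendix

\section{Classical Tools}

Besides the facts on cross-ratios in Section~2, we use the following four results.

\paragraph{Chernoff Bounds} A binomial variable of mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$, and at least $2\mu$ with probability at most $e^{-\mu/3}$.

\paragraph{Sign Patterns} \citep{Warren68} A list of $P$ real polynomials of degree at most $s$ in $N\leq P$ variables takes at most $(4esP/N)^N$ sign vectors in $\{\pm1\}^P$. In particular, the number of such vectors is at most $(4esP)^N$ whether or not $N\leq P$.

\paragraph{Graphs of Large Girth} \citep[Section~15.3]{Mat02} There is an absolute constant $c_0>0$ such that, for $g\geq3$ and $v\geq2$, some graph on $v$ vertices has girth greater than $g$ and at least $c_0v^{1+1/g}$ edges. After halving $c_0$, the graph may be taken bipartite.

\paragraph{John's Theorem} In the form of \citet{KW60}: if a compact subset $T$ of a Euclidean space spans a subspace of dimension $N$, then some finitely supported probability measure $\nu$ on $T$ satisfies
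\[
\max_{v\in T}\langle y,v\rangle^2\leq N\int\langle y,v\rangle^2\,\mathrm d\nu(v)\qquad\text{for all }y .
\]

\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Fix a $B$-peak $h_{ij}$ for every ordered pair. In case (b), also fix one ordering $(i,j)$ of every pair and a $1/(3B^2)$-peak $h^\sharp_{ij}$ for it. Call $i$ the \emph{root} of these functions. The function $\sum_jh_{ij}$ vanishes at $i$ and is positive elsewhere. Add a small positive multiple of it to each peak with root $i$, and rescale. Since the inequalities defining a peak are strict, we may thus assume that every peak is positive away from its root. Put
\[
W(i,k)=\max_jh_{ij}(k),\qquad\text{so that}\qquad\delta(i,k)^q\leq W(i,k)\leq B\,\delta(i,k)^q .
\]

\smallskip\noindent\textbf{The polytope.} Let $\mathcal H$ be the family of all $h_{ij}$ and, in case (b), of multiples $\alpha_{ij}h^\sharp_{ij}$ with $\alpha_{ij}>0$ to be chosen. For $\Lambda>0$, put $\ell_h=1+\Lambda h\in V$, and let $V'$ be the span of these functions. In the dual of $V'$, the set
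\[
\Omega=\Big\{x:\ x(\ell_h)>0\text{ for all }h\in\mathcal H,\quad\sum_{h\in\mathcal H}x(\ell_h)=1\Big\}
\]
is a bounded, relatively open polytope of dimension $\dim V'-1$ with at most $2n^2$ facets. Let $\varphi(k)\in\Omega$ be the appropriate positive multiple of evaluation at $k$. These multiples cancel in~\eqref{eq:poly}, so
\[
\CR(\varphi(i),\varphi(k))=M(i,k)\,M(k,i),\qquad M(i,k)=\max_{h\in\mathcal H}\frac{\ell_h(k)}{\ell_h(i)} .
\]
Let $A\geq1$ be the largest ratio of two nonzero values of one function in $\mathcal H$. It does not depend on $\Lambda$ or on the $\alpha_{ij}$. If the root of $h$ is not $i$, then $\ell_h(k)/\ell_h(i)\leq A$. Hence, once $\Lambda\min_{i\neq k}\delta(i,k)^q\geq A$,
\begin{equation}\label{eq:M}
M(i,k)=1+\Lambda\max\{h(k):h\in\mathcal H\text{ has root }i\}\qquad(i\neq k).
\end{equation}

\smallskip\noindent\textbf{Part (a).} Here $M=1+\Lambda W$. Since $\rho_t=p(\CR^{1/p}-1)$ and $p=2q$, as $\Lambda\to\infty$ we have
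\[
\frac{\rho_t(\varphi(i),\varphi(k))}{p\,\Lambda^{1/q}}\longrightarrow\big(W(i,k)W(k,i)\big)^{1/p}\in\big[\delta(i,k),\,B^{1/q}\delta(i,k)\big].
\]
The distortion is therefore at most $2B^{1/q}$ for large $\Lambda$.

\smallskip\noindent\textbf{Part (b).} Put $\lambda=(2B^2\Lambda^2)^{1/p}$. For each chosen ordering $(i,j)$, define $\alpha_{ij}$ by
\[
\big(1+\Lambda\alpha_{ij}\delta(i,j)^q\big)\big(1+\Lambda W(j,i)\big)=(1+\lambda\delta(i,j))^p .
\]
As $\Lambda\to\infty$, it tends to $2B^2\delta(i,j)^q/W(j,i)\in[2B,2B^2]$. So $B<\alpha_{ij}<3B^2$ for large $\Lambda$. It follows that $\alpha_{ij}h^\sharp_{ij}(j)>W(i,j)$, while $\alpha_{ij}h^\sharp_{ij}(k)<\delta(i,k)^q\leq W(i,k)$ for $k\notin\{i,j\}$. Thus this function affects the maximum in~\eqref{eq:M} only at the ordered pair $(i,j)$, and
\[
M(i,j)=1+\Lambda\alpha_{ij}\delta(i,j)^q,\qquad M(j,i)=1+\Lambda W(j,i).
\]
Hence $\CR(\varphi(i),\varphi(j))=(1+\lambda\delta(i,j))^p$ for every pair, that is, $\rho_t(\varphi(i),\varphi(j))=p\lambda\,\delta(i,j)$.
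\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:part}]
\textbf{Shifts.} Give the points $y\in X$ independent integer shifts $s_y\geq0$ with $\Pr(s_y\geq l)=2^{-l}$. For each $i$, list $X$ in order of nondecreasing distance from $i$. Call $y$ a \emph{$u$-record} for $i$ if $s_y\geq s_z-u$ for every $z$ listed before $y$, and let $N_u(i)$ be the number of $u$-records. We claim that, with positive probability,
\begin{equation}\label{eq:records}
\max_ys_y<H\qquad\text{and}\qquad N_u(i)\leq16\cdot2^uH\quad\text{for all }i\text{ and }0\leq u<H .
\end{equation}
The first condition fails with probability at most $n2^{-H}\leq n^{-2}$. For the second, fix $i$ and $u$ and reveal the shifts in the order of the list. Given the past, and given that the next point is a $u$-record, this point strictly raises the running maximum with probability at least $2^{-u-1}$ (the running maximum starts at $-1$). If all shifts are below $H$, there are at most $H$ such raises. The probability that all shifts are below $H$ and $N_u(i)>16\cdot2^uH$ is therefore at most
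\[
\Pr\big(\mathrm{Bin}(16\cdot2^uH,\,2^{-u-1})\leq H\big)\leq e^{-H}\leq n^{-4}.
\]
A union bound gives~\eqref{eq:records}. Fix such shifts.

\smallskip\noindent\textbf{Clusters.} At scale $R$, assign each $x\in X$ to the \emph{center} $y$ that maximizes the score
\[
\sigma_x(y)=s_y-H\max\big(\delta(x,y)/R-1,\,0\big),
\]
with ties broken by one fixed order of $X$. A cluster is a nonempty set of all points assigned to one center. Since $\sigma_x(x)\geq0$ and $s_y<H$, the center of $x$ is at distance less than $2R$ from $x$. So clusters have diameter less than $4R$.

\smallskip\noindent\textbf{Counting.} For $u\geq H$ the lemma is trivial, as there are at most $2^H$ clusters. Let $u<H$, and first consider a cluster $C$ of scale $R$ with $i\notin C$ and $u_i(C)\leq u$. Let $y$ be its center, and choose $x\in C$ with $\delta(i,x)\leq uR/(2H)<R/2$. Scores are $(H/R)$-Lipschitz in the subscript, so $\sigma_i(y)\geq\sigma_i(z)-u$ for all $z$. If $z$ is listed before $y$, its distance penalty at $i$ is no larger than that of $y$, and therefore $s_y\geq s_z-u$. Thus $y$ is a $u$-record for $i$. For the same reason, the center $y_0\neq y$ of $i$ at scale $R$ is a $0$-record. There are two cases.

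Suppose that $\delta(i,y)>R/2$. As $\delta(i,y)<5R/2$, each $y$ arises for at most three scales. There are at most $3N_u(i)$ such clusters.

Suppose that $\delta(i,y)\leq R/2$. Every $z\in B(i,R/2)$ has $\sigma_x(z)=\sigma_i(z)=s_z$. So $y$ is the point of $B(i,R/2)$ with the largest shift, after tie-breaking, and $R$ determines $C$. Moreover, $y_0\notin B(i,R/2)$, since otherwise $y_0$ would be that same point. Hence $R/2<\delta(i,y_0)<2R$, and each $y_0$ arises for at most two scales. There are at most $2N_0(i)$ such clusters.

Finally, let $i\in C$ and $u_i(C)\leq u$. The point outside $C$ nearest to $i$ lies in another cluster of the same scale and the same depth, which was counted above. Only one cluster per scale contains $i$, so these clusters at most double the count. The total is at most $10N_u(i)\leq160\cdot2^uH$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
The product of $|B(i,64R)|/|B(i,R)|$ over all powers of two $R$ telescopes to $n^6$. Each light cluster containing $i$ contributes a factor of at least $2$, so there are at most $6L\leq2H$ of them.

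Let $R=R(i,j)$. The balls $B(i,5R)$ and $B(j,5R)$ are disjoint, and by symmetry we may assume that the second has no more points than the first. Let $k$ lie in the cluster of $j$ at scale $R$. Then $B(k,R)\subseteq B(j,5R)$, and $B(k,64R)$ contains both balls. So this cluster is light.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Choose all bits independently, with $\Pr(\xi_{c,C}=1)=u_0/w$ and $\Pr(\zeta_{c,k}=1)=\eta$. Fix $(i,j)$, and note that $i\notin C_0$. The number of rows with $\xi_{c,C_0}=\zeta_{c,j}=1$ is binomial with mean at least $2w$. It is at least $w$ except with probability $e^{-w/4}$. Condition on these two columns, and let $S_0$ consist of the first $w$ such rows.

For $C\neq C_0$, the variables $Z_C=\sum_{c\in S_0}\xi_{c,C}$ are independent with law $\mathrm{Bin}(w,u_0/w)$. Thus $\bbE\,2^{Z_C}\leq e^{u_0}$ and $\bbE\,4^{Z_C}\leq e^{3u_0}$. Put $\theta_C=0$ for the clusters named in (ii), and $\theta_C=7u_i(C)$ for all other $C\neq C_0$. Call $C$ \emph{overloaded} if $Z_C>\theta_C$, and put
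\[
Y=\sum_{C\neq C_0}Z_C\,\one[Z_C>\theta_C].
\]
By Lemmas~\ref{lem:part} and~\ref{lem:light}, at most $(160\cdot2^{u_0}+2)H$ clusters have $\theta_C=0$. Each contributes a factor of at most $e^{u_0}$ to $\bbE\,2^Y$. Any other cluster has depth $u>u_0$ and contributes a factor of at most
\[
1+2^{-7u}\,\bbE\,4^{Z_C}\leq1+2^{-7u}e^{3u}\leq1+4^{-u}.
\]
By Lemma~\ref{lem:part}, $\sum_C4^{-u_i(C)}\leq\sum_{u\geq1}160\cdot2^uH\cdot4^{-u}=160H$. Therefore
\[
\bbE\,2^Y\leq\exp\big(241\,u_02^{u_0}H\big)\leq e^{0.241w},\qquad\Pr(Y>w/2)\leq2^{-w/2}e^{0.241w}\leq e^{-w/10}.
\]
Also, for each $k\neq j$, we have $\sum_{c\in S_0}\zeta_{c,k}\leq2\eta w$ except with probability $e^{-\eta w/3}$.

Since $\eta w\geq1000H$, a union bound shows that, with positive probability, none of these failures occurs for any pair. Obtain $S$ from $S_0$ by deleting every row that has a $1$ in the column of an overloaded cluster. At most $Y\leq w/2$ rows are deleted, so $|S|\geq w/2$. On $S$, the column of each $C\neq C_0$ has at most $\theta_C$ ones. Properties (i)--(iv) follow.
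\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:peaks}]
Fix $(i,j)$, put $R=R(i,j)$, and take $C_0$ and $S$ from Lemma~\ref{lem:code}. Write $f(C)=\bbE_S\,\xi_{c,C}\leq1$. We record that
\begin{equation}\label{eq:C0}
R>\delta(i,j)/32,\qquad\text{and}\qquad R\leq\delta(i,k)\quad\text{for all }k\in C_0 .
\end{equation}

\smallskip\noindent\textbf{Contribution of the other clusters.} Let $k\neq i$ and $r=\delta(i,k)$. If $C\neq C_0$ separates $i$ and $k$, then $u_i(C)\leq\lceil2Hr/R_C\rceil$. If also $f(C)>0$, then $u_i(C)>u_0\geq1$ by (ii), so $2Hr/R_C>u_0$ and $u_i(C)\leq4Hr/R_C$. With (iii), this gives
\begin{equation}\label{eq:freq}
f(C)\leq\frac{56Hr}{R_C\,w},\qquad\text{and}\qquad f(C)=0\ \text{ unless }\ R_C<\frac{2Hr}{u_0}.
\end{equation}
Let $E(k)$ be the sum of $R_C^{q/2}f(C)^{1/2}$ over all $C\neq C_0$ that separate $i$ and $k$. At most two clusters per scale do so. Summing over powers of two $R'$, we obtain
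\[
E(k)\leq2\sum_{R'<2Hr/u_0}(R')^{q/2}\min\Big(1,\frac{56Hr}{R'w}\Big)^{1/2}.
\]
If $q>1$, we use the second entry of the minimum and sum a geometric series, which gives $O\big((Hr/w)^{1/2}(Hr/u_0)^{(q-1)/2}\big)$. If $q\leq1$, we split the sum at $R'=Hr/w$. For $q<1$, both parts are geometric and give $O((Hr/w)^{q/2})$. For $q=1$, the lower part is $O((Hr/w)^{1/2})$, and the upper part has $O(\lg w)$ terms of this size. For $K$ large enough, we have in all cases
\begin{equation}\label{eq:noise}
E(k)\leq\kappa\,\delta(i,k)^{q/2}.
\end{equation}

\smallskip\noindent\textbf{The first peak.} Put $h(k)=\bbE_S(F_c(k)-F_c(i))^2$. Then $h\in V$, $h\geq0$ and $h(i)=0$. We have
\[
F_c(k)-F_c(i)=\sum_CR_C^{q/2}\,\xi_{c,C}\,\big(\one_C(k)-\one_C(i)\big).
\]
The triangle inequality in $L_2(S)$, with~\eqref{eq:C0} and~\eqref{eq:noise}, gives
\[
h(k)^{1/2}\leq R^{q/2}\one_{C_0}(k)+E(k)\leq(1+\kappa)\,\delta(i,k)^{q/2}.
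\]
To bound $h(j)$ from below, choose $\theta=\theta(q)>0$ such that the sum of $(R')^{q/2}$ over powers of two $R'<\theta R$ is at most $R^{q/2}/2$. Consider the clusters that contain $i$ but not $j$ and have $R_C\geq\theta R$. There is at most one per scale. By~\eqref{eq:freq} with $r<32R$, their frequencies $f(C)$ sum to at most $3584H/(\theta w)$, which is at most $1/2$ for large $K$. So on at least half of the rows of $S$, all their bits vanish. On such a row, $\xi_{c,C_0}=1$ gives $F_c(j)-F_c(i)\geq R^{q/2}/2$. Hence
\[
h(j)\geq R^q/8>\delta(i,j)^q/(8\cdot32^q).
\]
After rescaling, $h$ is a $b$-peak with $b=8\cdot32^q(1+\kappa)^2\leq32^{q+1}\max(1,\kappa^2)$.

\smallskip\noindent\textbf{The second peak.} By Lemma~\ref{lem:light}, the cluster $C_0$ is light for at least one ordering of the pair. For this ordering, put $h^\sharp(k)=\bbE_S\,G_c(k)$. Then $h^\sharp\in V$ and $h^\sharp\geq0$. Property (ii) gives $h^\sharp(i)=0$, and (i) gives $h^\sharp(j)\geq R^q>\delta(i,j)^q/32^q$.

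Let $k\notin\{i,j\}$. A light cluster containing both $k$ and $i$ contributes nothing to $h^\sharp(k)$, by (ii). Every other cluster containing $k$ separates $i$ and $k$. We use (iv) for $C_0$ and $\zeta_{c,k}\leq1$ for the rest, and obtain
\[
h^\sharp(k)\leq4\eta R^q\one_{C_0}(k)+E(k)^2\leq(4\eta+\kappa^2)\,\delta(i,k)^q .
\]
After rescaling, $h^\sharp$ is a $32^q(4\eta+\kappa^2)$-peak.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:trade}]
Let $t<1$, and put
\[
B_0=32^{q+1},\qquad\eta=\frac1{15\cdot32^qB_0^2},\qquad D_0=2B_0^{1/q}.
\]
If $\kappa^2\leq\eta$, then Proposition~\ref{prop:peaks} supplies the hypotheses of Lemma~\ref{lem:real}(b) with $B=B_0$, and we obtain an isometric embedding. For any $\kappa$, Lemma~\ref{lem:real}(a) gives distortion at most $D_0\max(1,\kappa^2)^{1/q}$. In both cases the dimension is at most $3m=O(w^2/u_0)$. It remains to choose $u_0$ and $w$. Below, $K'$ is a sufficiently large constant depending on $t$.

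If $q<1$, take $u_0=1$ and $w=\lceil K'H\rceil$. If $q=1$, take $u_0=1$ and $w=\lceil K'H(\lg H)^2\rceil$. In both cases the hypothesis of Proposition~\ref{prop:peaks} holds and $\kappa^2\leq\eta$. This proves Theorem~\ref{thm:main}(ii).

Let $q>1$ and $1\leq D\leq L^\beta$, where $\beta<2t-1=1-1/q$. Define $\gamma>0$ by $q(1-\beta)=1+2\gamma$, and take
\[
u_0=\lceil\gamma\lg H\rceil,\qquad w=\Big\lceil K'u_0\Big(\frac{H}{Du_0}\Big)^q\Big\rceil .
\]
Then $w/u_0\geq H^{1+2\gamma}/u_0^q$, whereas $2^{u_0}H\leq2H^{1+\gamma}$. So the hypothesis of Proposition~\ref{prop:peaks} holds for large $n$. Moreover, $\kappa^2\leq KD^q/K'\leq\eta(D/D_0)^q$. If $D\leq D_0$, we obtain an isometric embedding. If $D>D_0$, we obtain distortion at most $D$. The dimension is
\[
O(w^2/u_0)=O\Big(\Big(\frac{L}{D\lg L}\Big)^{p}\lg L\Big).
\]
This is the upper bound in Theorem~\ref{thm:trade}, and $D=1$ gives the one in Theorem~\ref{thm:main}(i).

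Finally, let $t=1$. Map $k$ to the point of the simplex proportional to $(e^{\delta(k,l)/2})_{l\in X}$. By~\eqref{eq:poly} and the triangle inequality, the Hilbert distance between the images of $k$ and $k'$ is $\delta(k,k')$. So $d_1(n,1)\leq n-1$.
\end{proof}

\section{Proofs of the Lower Bounds}

Adding points to a metric space cannot make it easier to embed, so it suffices to construct spaces with at most $n$ points.

\begin{proof}[Proof of Lemma~\ref{lem:girth}]
Take a bipartite graph with parts $U$ and $Y$, with $v=\lfloor n/2\rfloor$ vertices, girth at least $g$, and $E\geq c_0v^{1+1/g}$ edges. For $g=4$, take instead a balanced complete bipartite graph, so that $E\geq(v^2-1)/4$. We show that $d+1\geq E/(8v)$, which proves both claims.

Let $d_0$ be the largest integer with $d_0+1<E/(8v)$. We may assume that $d_0\geq0$. Consider vectors $x_y\in\bbR^{d_0+1}$ for $y\in Y$ and linear forms $\ell_u$ for $u\in U$. The $E$ quantities $\ell_u(x_y)$, one for each edge $uy$, are quadratic polynomials in $N=(d_0+1)v$ variables. Since $E/N>8$, they take at most $(8eE/N)^N<2^E$ sign vectors. Fix an assignment $\sigma$ of signs to the edges that they do not take.

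Replace each $u\in U$ by two vertices $u^+$ and $u^-$, and replace each edge $uy$ by an edge from $u^{\sigma(uy)}$ to $y$. Our space is this graph, with its path metric truncated at $g$. A path from $u^+$ to $u^-$ projects to a closed walk without repeated edges in the original graph. So $u^+$ and $u^-$ are at distance $g$.

Let $\varphi$ be a map as in the statement. The balls $\{x:\CR(\varphi(u^\pm),x)\leq A\}$ are convex. They are disjoint, because $\CR(\varphi(u^+),\varphi(u^-))>A^2$. They contain the images of the neighbors of $u^+$ and of $u^-$, respectively. So some affine function $\ell_u$ is positive on the first of these finite sets and negative on the second. This realizes $\sigma$ in $\bbR^{d+1}$, and hence $d>d_0$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}(iii)]
Take the space of Lemma~\ref{lem:girth} with $g=4$ if $D<2$, and with $g=\lfloor2D\rfloor+1\leq3D$ for the general bound. In both cases $g>2D$. Given an embedding of distortion at most $D$, let $A$ be the largest cross-ratio of a pair at distance $1$. For $t\geq1$ we have $\log_t(A^2)=(1+A^{1-t})\log_tA\leq2\log_tA$. A pair at distance $g$ therefore satisfies
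\[
\chi\log_t\CR\geq g>2D\geq2\chi\log_tA\geq\chi\log_t(A^2).
\]
So $\CR>A^2$ for such pairs, and Lemma~\ref{lem:girth} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
The tensors $\ell^{\otimes k}$ with $\ell\in\mathcal K$ span a space of dimension at most $\binom{d+k}{k}=\tau^{-2k}$. John's theorem, tested on $z^{\otimes k}$, gives a probability measure $\nu$ on $\mathcal K$ with
\begin{equation}\label{eq:john}
\int\ell(z)^{2k}\,\mathrm d\nu(\ell)\geq\tau^{2k}\|z\|^{2k}\qquad\text{for all }z .
\end{equation}
We claim that every $z\neq0$ has a level $r\geq1$ with $\nu\{\ell:|\ell(z)|\geq2^{r-2}\tau\|z\|\}\geq8^{-kr}$. Otherwise, taking $\|z\|=1$, the integral would be at most
\[
(\tau/2)^{2k}+\sum_{r\geq1}8^{-kr}(2^{r-1}\tau)^{2k}=(\tau/2)^{2k}\Big(1+\sum_{r\geq1}2^{-kr}\Big)<\tau^{2k},
\]
contrary to~\eqref{eq:john}. Draw an independent sequence of forms from $\nu$, and let $\Phi_r$ consist of its first $\lceil L\rceil8^{kr}$ terms. For a given $z$, the set $\Phi_r$ at the level of $z$ fails with probability at most $e^{-L}<1/n$. A union bound over $Z$ finishes the proof.
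\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:trade} and Theorem~\ref{thm:main}(i)]
Let $t<1$, and put
\[
n'=\lfloor n/2\rfloor,\quad a=\lceil p\rceil+2,\quad r_*=\lceil a\lg L\rceil,\quad\Delta=L^{a+8},\quad g=\Big\lfloor\frac{L}{2\lg(2\Delta)}\Big\rfloor .
\]
Thus $g=\Theta(L/\lg L)$, and $\Delta^{r_*}=n^{o(1)}$.

\smallskip\noindent\textbf{A random metric.} For $1\leq r\leq r_*$, let $\Gamma_r$ be independent random graphs on $[n']$, where each pair is an edge of $\Gamma_r$ independently with probability $\Delta^r/n'$. Give the edges of $\Gamma_r$ length $r$. Let $X_1$ be $[n']$ with the path metric of the union of these graphs, truncated at $g$.

Fix two distinct vertices and a sequence of edge lengths with sum $l$. The expected number of paths between the vertices with this sequence of lengths is at most $\Delta^l/n'$. There are at most $2^{l-1}$ such sequences. So the two vertices are joined by a path of length at most $g$ with probability at most $(2\Delta)^g/n'\leq\sqrt n/n'$. By Markov's inequality, with probability $1-o(1)$,
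\begin{itemize}
\item[(P1)] at least half of all pairs of $X_1$ are at distance $g$.
\end{itemize}

\smallskip\noindent\textbf{Sets of pairs with short descriptions.} Call a set $T$ of pairs \emph{$r$-simple} if there are vectors $x_i\in\bbR^{\lfloor L^a\rfloor}$, lists $\Phi^i$ of $\lfloor L^{5r}\rfloor$ linear forms (repetitions allowed), and a threshold $\theta>0$ such that
\[
T=\big\{\{i,j\}:\ \ell(x_j)\,\ell'(x_i)>\theta\ \text{ for some }\ell\in\Phi^i,\ \ell'\in\Phi^j\big\}.
\]
By increasing $\theta$ slightly and rescaling the vectors, we may assume that $\theta=1$ and that no product equals $1$. Then $T$ is determined by the signs of at most $n^2L^{10r}\leq n^3$ polynomials of degree four in at most $nL^{a+5r}$ variables. By Warren's theorem, there are at most $\exp(3nL^{a+5r+1})$ $r$-simple sets.

A fixed set of at least $\binom{n'}{2}/(2r_*)$ pairs contains no edge of $\Gamma_r$ with probability at most
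\[
\exp\Big(-\frac{(n'-1)\Delta^r}{4r_*}\Big)\leq\exp\big(-nL^{a+5r+2}\big).
\]
Hence, with probability $1-o(1)$,
\begin{itemize}
\item[(P2)] for every $r\leq r_*$, every $r$-simple set of at least $\binom{n'}{2}/(2r_*)$ pairs contains an edge of $\Gamma_r$.
\end{itemize}
Fix graphs satisfying (P1) and (P2). Let $X_2$ be the space of Lemma~\ref{lem:girth} on at most $n'$ points, with parameter $g'=\lfloor3D\rfloor+1\leq4D$. Let $X$ be the disjoint union of $X_1$ and $X_2$, with all cross distances equal to $\max(g,g')$.

Suppose that $X$ embeds with distortion at most $D$ in a domain of dimension $d$, with $\lambda$ as in~\eqref{eq:lambda}. We may assume that $d+1\leq L^a$, since otherwise~\eqref{eq:trade} holds.

\smallskip\noindent\textbf{The scale is large.} Suppose that $\lambda D\leq1$. Then $(1+\lambda D)^2\leq1+3\lambda D<1+\lambda g'$. So Lemma~\ref{lem:girth} applies to $X_2$ with $A=(1+\lambda D)^p$, and gives $d+1\geq c\,(n')^{1/(4D)}$. Since $D\leq c_tL/\lg L$, this exceeds $L^a$ if $c_t\leq1/(4a+4)$. Hence $\lambda D>1$.

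Write $x_i\in\bbR^{d+1}$ for the image of $i\in X_1$. By~\eqref{eq:lambda},
\begin{equation}\label{eq:gap}
\CR(x_i,x_j)\geq(\lambda g)^p\ \text{ if }\delta(i,j)=g,\qquad\CR(x_i,x_j)\leq(2\lambda Dr)^p\ \text{ if }\{i,j\}\in\Gamma_r .
\end{equation}

\smallskip\noindent\textbf{Certifying far pairs.} Put $k=\lceil\lg L\rceil$. For each $i$, apply Lemma~\ref{lem:norm} to the norm $\|\cdot\|_{x_i}$ and the vectors $x_j$. We obtain nested sets $\Phi^i_r\subseteq K_{x_i}$ with $|\Phi^i_r|\leq2L(8L^3)^r\leq L^{5r}$. These forms are nonnegative at every $x_j$. We have
\begin{equation}\label{eq:tau}
\tau^{-2}=\binom{d+k}{k}^{1/k}\leq\frac{e\,(d+k)}{k}\leq3L^a .
\end{equation}
Any level $r$ provided by the lemma satisfies $2^{r-2}\tau\leq1$, and so $r\leq r_*$. Define
\[
T_r=\big\{\{i,j\}:\ \ell(x_j)\,\ell'(x_i)>2^{r-4}\tau^2(\lambda g)^p\ \text{ for some }\ell\in\Phi^i_r,\ \ell'\in\Phi^j_r\big\}.
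\]
After padding the vectors with zeros, $T_r$ is $r$-simple.

Let $\delta(i,j)=g$. Let $r_1$ be a level of $x_j$ for the norm at $x_i$, let $r_2$ be a level of $x_i$ for the norm at $x_j$, and put $r=\max(r_1,r_2)$. By~\eqref{eq:cr} and~\eqref{eq:gap}, some $\ell\in\Phi^i_r$ and $\ell'\in\Phi^j_r$ satisfy
\[
\ell(x_j)\,\ell'(x_i)\geq2^{r_1+r_2-4}\tau^2\,\CR(x_i,x_j)\geq2^{r-3}\tau^2(\lambda g)^p .
\]
So $\{i,j\}\in T_r$. By (P1), some $T_r$ with $r\leq r_*$ has at least $\binom{n'}{2}/(2r_*)$ elements. By (P2), it contains an edge $\{i,j\}$ of $\Gamma_r$. For this edge and suitable $\ell$ and $\ell'$,
\[
2^{r-4}\tau^2(\lambda g)^p<\ell(x_j)\,\ell'(x_i)\leq\CR(x_i,x_j)\leq(2\lambda Dr)^p .
\]
The scale $\lambda$ cancels. With $c'=\inf_{r\geq1}2^{r-4}(2r)^{-p}>0$, we obtain $\tau^{-2}\geq c'(g/D)^p$. By~\eqref{eq:tau},
\[
d\geq k\Big(\frac{c'}{e}\Big(\frac gD\Big)^p-1\Big).
\]
If $c_t$ is small enough, then $g/D$ is so large that the right-hand side is at least $\frac{c'}{2e}\,k\,(g/D)^p$. Since $k\geq\lg L$ and $g=\Theta(L/\lg L)$, this proves~\eqref{eq:trade}. The case $D=1$ gives the lower bound in Theorem~\ref{thm:main}(i).
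\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
The metrics on $n$ labeled points form a subset of $\bbR^{\binom n2}$ with nonempty interior. For a fixed domain, the vector $(\chi\rho_t(x_i,x_j))_{i<j}$ is a locally Lipschitz function of the $nd+1$ parameters $\chi,x_1,\dots,x_n$. Its image has measure zero if $nd+1<\binom n2$.

For polytopes, formula~\eqref{eq:poly} expresses the same vector in terms of $\chi$, of $n$ vectors in $\bbR^{d+1}$, and of $N$ linear forms; we pad with zeros and repeat forms if necessary. This function is locally Lipschitz on the open set where $\chi$ and all $\ell_a(x_i)$ are positive. The same argument applies with $(n+N)(d+1)+1$ parameters.
\end{proof}

\end{document}
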